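# A First-Order Phase Transition in the Tuning of α-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract**—As $\alpha$ increases, $\alpha$-loss moves continuously from log-loss to 0-1 loss. We show that, in high dimension, the classifier it selects does not. Consider the logistic model with $n$ samples, $d$ Gaussian features and signal strength $B\ge1$, where $d$ and $n/(Bd)$ diverge at arbitrary rates. We prove that unregularized $\alpha$-loss minimization over affine functions has a sharp threshold at $\alpha\approx0.563\,(n/(Bd))^{1/3}$, with the constant determined by an explicit cubic. Below the threshold a minimizer exists, and we find its norm and excess probability of error to first order. Above it there is no minimizer, although the data are not separable. At the threshold, the excess probability of error jumps by a factor of about $3.81$.

## I. Introduction

A tunable loss function offers the learner a path between two training criteria. Such a path is most useful if small changes of the parameter produce small changes in the learned classifier. For a non-convex family, continuity of the loss does not guarantee this.

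In [1], Liao *et al.* define $\alpha$-loss in order to measure information leakage. In [2], Sypherd *et al.* propose it as a continuous bridge between log-loss and 0-1 loss. They prove that it is classification-calibrated and that its optimal classification function is $\alpha$ times the log-odds. Its landscape and generalization over bounded parameter sets are studied in [2]–[4], and the same loss appears as generalized cross entropy in [5]. Since the optimal parameter grows with $\alpha$, no bounded set contains the whole bridge. We therefore remove the constraint and ask whether the empirical minimizer crosses the bridge continuously.

Both ends have been studied. For log-loss, Candès and Sur [6] locate the sharp threshold for the existence of a minimizer, which is the threshold for linear separability. Koriyama and Bellec [7] extend it to other convex losses, and Chardon *et al.* [8] show that it lies at $n\asymp Bd$. Bounded losses can lack a minimizer even on non-separable data; see Croux and Haesbroeck [9]. At the other end is Manski's maximum score estimator, whose cube-root behavior is analyzed in [10], [11]. In [12], Horowitz smooths it with a bandwidth chosen by the user. With $\alpha$-loss the optimizer chooses the bandwidth, through the norm of the weights.

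We show that this choice is discontinuous. A solution of finite norm competes with a solution at infinity, and their order reverses while they are still far apart. To compare them, we reduce the empirical risk to a Gaussian field of the kind studied by Fyodorov and Sommers [13] and apply the ground state formula for spherical spin glasses [14], [15]. The constants at the 0-1 end come directly from that formula. Our contribution is the analysis of the competition.

## II. Preliminaries

### A. α-loss over Affine Functions

Let $\sigma(z)=1/(1+e^{-z})$, $\alpha\in(1,\infty)$ and $q=1-1/\alpha$. For an affine function $f(x)=w\cdot x+w_0$ on $\mathbb R^d$, put $\|f\|^2=\|w\|^2+w_0^2$. Given samples $(X_i,Y_i)$ with $Y_i\in\{-1,1\}$, the empirical risk under the margin-based $\alpha$-loss of [2] is
$$\hat R_\alpha(f)=\frac1q\Big(1-\frac{G_\alpha(f)}n\Big),\qquad G_\alpha(f)=\sum_{i=1}^n\sigma(Y_if(X_i))^q. \tag{1}$$
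Sample $i$ is *correct* for $f$ if $Y_if(X_i)>0$, and *wrong* otherwise. Let $N(f)$ be the number of correct samples, $N^*=\max_fN(f)$, and $D(f)=N^*-N(f)$. Thus $f$ minimizes the empirical 0-1 risk exactly when $D(f)=0$.

### B. The Logistic Model

The samples are i.i.d., with $X\sim\mathcal N(0,I_d)$ and $\mathbb P(Y=1\mid X=x)=\sigma(Bx_1)$, where $B\ge1$. By affine invariance, this covers any nonsingular covariance and any direction of the true parameter. We write $x=(x_1,x')$ and $g^*(x)=x_1$. The probability of error of $f$ is $R(f)$, and $R^*=R(g^*)$ is the Bayes risk. Put
$$A=\Big(\frac{n}{\sqrt{2\pi}\,Bd}\Big)^{1/3},\qquad\rho=\frac1{AB},\qquad\mathcal E(f)=\frac n{dA}\big(R(f)-R^*\big). \tag{2}$$
All limits are taken along an arbitrary sequence of parameters such that
$$d\to\infty,\qquad A\to\infty,\qquad\alpha/A\to a\in(0,\infty). \tag{3}$$
We write w.h.p. for "with probability tending to one." Positive constants $c,C$ may depend on $a$ and, once it is fixed in Proposition 3, on $K$.

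### C. Maxima of Spherical Gaussian Fields

For a power series $\xi$ with nonnegative coefficients and $\xi(0)=0$, define
$$\mathcal P_\xi(\phi)=\frac12\Big(\xi'(0)\phi(0)+\int_0^1\big(\xi''\phi+1/\phi\big)\,dt\Big).$$

**Proposition 1** ([14], [15]). *Let $\xi$ be such a polynomial. The expected maximum of the centered Gaussian field on the unit sphere of $\mathbb R^m$ with covariance $\xi(s\cdot s')/m$ converges, as $m\to\infty$, to $\inf_\phi\mathcal P_\xi(\phi)$. The infimum is over continuous, positive, nonincreasing, concave functions on $[0,1]$.*

By rotation invariance, the linear term of $\xi$ plays the role of the external field in [14], [15].

## III. Results

### A. Relation Between α-loss and 0-1 Loss

**Proposition 2.** *Assume that $n>d$ and that every $d+1$ feature vectors are affinely independent. Then $\hat R_\alpha$ has a minimizer if and only if $G_\alpha(f)\ge N^*$ for some $f$. If it has none, every minimizing sequence $(f_k)$ satisfies $\|f_k\|\to\infty$, and $D(f_k)=0$ for all large $k$.*

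*Proof.* Scaling up a 0-1 minimizer shows that $\sup G_\alpha\ge N^*$. Suppose that $\|f_k\|\to\infty$ and $f_k/\|f_k\|\to f_\infty$. The samples in $I=\{i:f_\infty(X_i)=0\}$ are affinely independent, so a small perturbation of $f_\infty$ makes them all correct. Hence
$$\limsup G_\alpha(f_k)\le N(f_\infty)+|I|\le N^*.$$
A supremum larger than $N^*$ is therefore attained, which gives the equivalence.

If there is no minimizer, a minimizing sequence has no bounded subsequence and $G_\alpha(f_k)\to N^*$. Along any subsequence as above, equality forces the margins on $I$ to tend to $+\infty$. Thus $N(f_k)=N^*$ eventually. ∎

Since $G_\alpha(f)$ decreases in $\alpha$, each such dataset has a critical value $\alpha_c\in[1,\infty]$. A minimizer exists for $1<\alpha<\alpha_c$ and does not exist for $\alpha>\alpha_c$.

### B. The Phase Transition

Let $E_0=\frac94\pi^{-1/3}\approx1.5363$, and let $h_c\approx1.2415$ be the largest root of
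$$\pi^2h^3-12E_0h+4=0. \tag{4}$$
Define $a_c\approx0.7649$ by $1/a_c=h_c+(\pi h_c)^{-2}$. For $a<a_c$, let $h_a>h_c$ be the unique solution of $1/a=h+(\pi h)^{-2}$ in that range.

**Theorem 1.** *Assume (3).*

1. *If $a<a_c$, then w.h.p. $\hat R_\alpha$ has a minimizer. In probability, uniformly over minimizers $\hat f$ with slope $\hat w$,*
$$\mathcal E(\hat f)\to\frac1{6h_a},\qquad\frac{\|\hat w\|}{\alpha B}\to1+\frac1{\pi^2h_a^3}.$$
2. *If $a>a_c$, then w.h.p. $\hat R_\alpha$ has no minimizer, and every minimizing sequence eventually consists of empirical 0-1 minimizers. In probability, uniformly over these, $\mathcal E\to E_0/3$.*

By monotonicity in $\alpha$, the theorem locates the critical value.

**Corollary 1.** *If $d\to\infty$ and $n/(Bd)\to\infty$, then, in probability,*
$$\frac{\alpha_c}{(n/(Bd))^{1/3}}\to(2\pi)^{-1/6}a_c\approx0.563.$$

Table I evaluates the limits. Up to the threshold, the learned norm stays within about $5.3\%$ of its population value. At the threshold it becomes infinite, and the excess error is multiplied by $2E_0h_c\approx3.81$.

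| $a$ | $\lVert\hat w\rVert/(\alpha B)$ | $\mathcal E$ |
|---|---|---|
| $0.25$ | $1.002$ | $0.042$ |
| $0.5$ | $1.013$ | $0.084$ |
| $a\uparrow a_c$ | $1.053$ | $0.134$ |
| $a>a_c$ | $\infty$ | $0.512$ |

*Table I. Limiting values in Theorem 1.*

### C. Empirical Landscape near the Bayes Rule

The theorem follows from four propositions, proved in the Appendix. For $\theta=(h,b,v)\in[0,\infty)\times\mathbb R\times\mathbb R^{d-1}$, define
$$g_\theta(x)=x_1+\rho(b+v\cdot x'),\qquad f_\theta=\frac{g_\theta}{\rho h},\qquad F(\theta)=\frac{G_\alpha(f_\theta)-N(g^*)}{dA}.$$
We call $h$ the bandwidth. At $h=0$, we read $\sigma(z/h)$ as $\mathbb 1\{z>0\}$, so that $G_\alpha(f_\theta)=N(g_\theta)$. Let $\Theta_K=\{\theta:h,|b|,\|v\|\le K\}$.

**Proposition 3.** *For every sufficiently large $K$, w.h.p. each $f$ with $G_\alpha(f)\ge N^*$ equals some $f_\theta$ with $\theta\in\Theta_K$, and each $f$ with $D(f)=0$ is a positive multiple of some $g_\theta$ with $\theta\in\Theta_K$.*

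Let $\Gamma$ be the centered Gaussian process with $\Gamma_0=0$ and
$$\mathbb E(\Gamma_\theta-\Gamma_{\tilde\theta})^2=\frac1d\,\mathbb E\int\Big[\sigma\Big(\frac{z+b+v\cdot X'}h\Big)-\sigma\Big(\frac{z+\tilde b+\tilde v\cdot X'}{\tilde h}\Big)\Big]^2dz. \tag{5}$$
The quantity $\gamma_d(h,r)=\mathbb E\sup_{\|v\|=r}\Gamma_{(h,b,v)}$ does not depend on $b$. Put
$$m_a(h,b,r)=\frac{\pi^2h}{6a}-\frac{\pi^2h^2}{12}-\frac{b^2+r^2}4.$$

**Proposition 4.** *The functions $\gamma_d$ are uniformly bounded and equicontinuous on $[0,K]^2$. Uniformly on $\Theta_K$, $\mathbb EF(\theta)-m_a(h,b,\|v\|)\to0$. Moreover, in probability,*
$$\sup_{h,|b|,r\le K}\Big|\sup_{\|v\|=r}F(h,b,v)-m_a(h,b,r)-\gamma_d(h,r)\Big|\to0.$$

**Proposition 5.** *Every subsequential limit $\gamma$ of $\gamma_d$ satisfies:*

1. *$\gamma(h,r)\le r/\sqrt{6h}$ for $h>0$, with equality if $r^2\le5h^2$;*
2. *$\gamma(0,r)=(27/\pi)^{1/4}\sqrt r$;*
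3. *$\gamma(h,r)\le\gamma(0,r)-0.8\sqrt h$ if $r\ge3h$.*

These approximations have error $o(dA)$ in $G_\alpha$, so they cannot exclude a minimizer of very small bandwidth. The last proposition does.

**Proposition 6.** *There is $h_->0$ such that w.h.p. $G_\alpha(f_\theta)<N^*$ for all $\theta\in\Theta_K$ with $0<h\le h_-$.*

*Proof of Theorem 1.* Take $K>2$ as in Proposition 3, with $K>h_a$ if $a<a_c$. It suffices to argue along subsequences on which $\gamma_d\to\gamma$ uniformly. We maximize the continuous function $M_a=m_a+\gamma$.

On $\{h=0\}$, Proposition 5(2) shows that the maximum is $E_0$, attained only at $b=0$ and $r^2=4E_0/3$. For $h>0$, Proposition 5(1) gives
$$M_a\le\Phi_a(h)-\frac{b^2+(r-r_h)^2}4,\quad\text{where}\quad\Phi_a(h)=\frac1{6h}+\frac{\pi^2h}{6a}-\frac{\pi^2h^2}{12},\quad r_h^2=\frac2{3h}. \tag{6}$$
Equality holds when $r=r_h$ and $h\ge1$.

We claim that $M_{a_c}\le E_0$ everywhere. By (4) and the definition of $a_c$,
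$$E_0-\Phi_{a_c}(h)=\frac{\pi^2}{12h}(h-h_c)^2\Big(h-\frac2{\pi^2h_c^2}\Big).$$
Since $2/(\pi h_c)^2<1/7$, this proves the claim for $h\ge1/7$. Let $0<h<1/7$, and note that $\pi^2/(6a_c)<2.16$. If $r<3h$, then $M_{a_c}\le3\sqrt{h/6}+2.16h<1$. If $r\ge3h$, Proposition 5(3) gives
$$M_{a_c}\le E_0-\sqrt h\,\big(0.8-\sqrt h\,(2.16-0.82h)\big)<E_0,$$
because $\sqrt h\,(2.16-0.82h)<0.78$ on this range. The claim follows.

Observe that $M_a-M_{a_c}=\frac{\pi^2}6(1/a-1/a_c)h$. Suppose that $a<a_c$. For $h\le h_c$, the claim gives $M_a\le\Phi_a(h_c)$. On $[h_c,\infty)$, the function $\Phi_a$ has its unique maximum at $h_a$, and $\Phi_a(h_a)>\Phi_a(h_c)>E_0$. By (6), the unique maximizer of $M_a$ is $(h_a,0,r_{h_a})$.

Propositions 3 and 4 now give $\sup G_\alpha>N^*$ w.h.p., so a minimizer exists. They also show that the coordinates $(h,b,\|v\|)$ of all minimizers converge to $(h_a,0,r_{h_a})$. Part 1 follows, since the slope of $f_\theta$ has norm $(1+o(1))AB/h$ and
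$$\mathcal E(g_\theta)=-\mathbb EF(0,b,v)=\frac{b^2+\|v\|^2}4+o(1). \tag{7}$$

Suppose that $a>a_c$. On $\{h\ge h_-\}$, the maximum of $M_a$ is strictly below $E_0$. Propositions 3, 4 and 6 therefore give $G_\alpha(f)<N^*$ for all $f$, w.h.p., and Proposition 2 applies. Finally, Propositions 3 and 4 at $h=0$ show that 0-1 minimizers have $b\to0$ and $\|v\|^2\to4E_0/3$. Part 2 follows from (7). ∎

## IV. Concluding Remarks

We have shown that, for $a\ne a_c$, tuning $\alpha$ never produces a normalized excess error between about $0.134$ and $0.512$. The result concerns global minimization, with a fitted intercept, in a well-specified Gaussian model. We have not described the critical window $a=a_c$. It also remains open whether gradient methods follow the finite-norm solution beyond the threshold, and how the threshold moves under label corruption.

## V. Appendix

### A. Background Estimates

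We use standard concentration and chaining inequalities from [16]. By (3), we may assume that $q\ge3/4$.

Let $\mathcal G$ be the set of affine functions whose slope has norm at least one, and let $\mathcal B(r)=\{g\in\mathcal G:\|g-g^*\|\le r\}$. Let $N_y(g)$ count the correct samples with label $y$, and put $Z_y=N_y-\mathbb EN_y$. Define
$$\omega_{g,\delta}=\frac1{1+g^2/\delta^2},\qquad W(g,\delta)=\sum_i\omega_{g,\delta}(X_i).$$

Let $g\in\mathcal G$, and let $u$ be affine with $\|u\|\le1$. Write $s$ for the coordinate of $X$ along the slope of $g$, and $X^\perp$ for the orthogonal part. Then $1+u(X)^2\le2+s^2+(e\cdot X^\perp)^2$ for some unit vector $e$. Using $x^p\le p!\,4^pe^{x/4}$ and $\int\omega_{g,\delta}\,ds\le\pi\delta$, we obtain
$$\mathbb E[\omega_{g,\delta}(1+u^2)^p]\le\delta\,p!\,C^p,\qquad p=1,2,\dots \tag{8}$$
We also have the pointwise bound
$$\mathbb 1\{|g|\le\delta(1+|u|)\}\le3\omega_{g,\delta}(1+u^2). \tag{9}$$
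If $g\in\mathcal B(r)$ and $\delta\le r$, then $|g^*|\le|g|+|g-g^*|$, (8), (9) and Hölder's inequality give
$$\mathbb E\big[|g^*|(1+u^2)\mathbb 1\{|g|\le\delta(1+|u|)\}\big]\le Cr\delta. \tag{10}$$

**Lemma 1.** *Fix $g_0\in\mathcal G$, $\delta>0$ and $t\ge d$. With probability at least $1-Ce^{-t}$, for all $\|u\|\le1$, all $g\in\mathcal G$ with $\|g-g_0\|\le\delta$, and $y=\pm1$,*
$$\sum_i\omega_{g_0,\delta}(X_i)(1+u(X_i)^2)+W(g,\delta)\le C(n\delta+t), \tag{11}$$
$$|Z_y(g)-Z_y(g_0)|\le C(\sqrt{n\delta t}+t). \tag{12}$$

*Proof.* Put $\omega_i=\omega_{g_0,\delta}(X_i)$, and decompose $X_i$ along the slope of $g_0$. Bernstein's inequality and (8) give $\sum\omega_i(2+s_i^2)\le C(n\delta+t)$. Given the $s_i$, the Gaussian matrix with rows $\sqrt{\omega_i}X_i^\perp$ has norm at most $(\sum\omega_i)^{1/2}+\sqrt d+\sqrt{2t}$, except with probability $e^{-t}$. This bounds the first term of (11). The second follows from $\omega_{g_0+\delta u,\delta}\le2\omega_{g_0,\delta}(1+u^2)$.

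For (12), take $\delta_j$-nets of the ball, with $\delta_j=2^{-j}\delta$, starting from $\{g_0\}$. They have at most $e^{C(j+1)d}$ points. Put $t_j=C_0(j+1)t$ with $C_0$ large, and stop at the first $j$ with $n\delta_j\le t_j$.

By (8) and (9), the endpoints of a level-$j$ link disagree on a sample with probability at most $C\delta_j$. Bernstein's inequality and a union bound show that each such link contributes at most $C(\sqrt{n\delta_jt_j}+t_j)$. At the last level, (9) and (11), applied at every net point, bound the remainder by $Ct_j$. Before the last level $t_j\le\sqrt{n\delta_jt_j}$, and always $t_{j+1}\le2t_j$. Summing gives (12). ∎

Finally, we round at a random threshold, as in [17]. We have $\sum_i\sigma(Y_if(X_i))=\int N(f-t)\sigma'(t)\,dt$ and $0\le\sigma(z)^q-\sigma(z)\le(1+|z|)e^{-q|z|}/\alpha$. Writing $f_i=f(X_i)$, it follows that
$$N^*-G_\alpha(f)\ge P(f)-Q(f), \tag{13}$$
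where
$$P(f)=\int D(f-t)\sigma'(t)\,dt,\qquad Q(f)=\frac1\alpha\sum_i(1+|f_i|)e^{-q|f_i|}.$$
Note that $Q(g/\eta)\le CW(g,\eta)/A$ for $\eta>0$.

### B. Proof of Proposition 3

Apply Lemma 1 at $g^*$ with $\delta=2^j\rho$ and $t=(j+1)d$, for every $j\ge0$. Here $t\le Cn\delta/A^2$. Also $W\le n$, and the VC inequality gives $\sup|Z_y|\le C\sqrt{nd}\le Cn/A$ w.h.p. Write $\bar r=\min(r,1)$. We conclude that w.h.p., for all $r\ge\rho$ and $g\in\mathcal B(r)$,
$$W(g,r)\le Cn\bar r,\qquad|Z_y(g)-Z_y(g^*)|\le Cn\bar r/A. \tag{14}$$

Let $g$ have unit slope $w$, and let $r=\|g-g^*\|$. The probability $p$ that $g$ and $g^*$ differ in sign is at least $|\mathbb P(g(X)>0)-1/2|$. It is also at least $\angle(w,e_1)/(2\pi)$, since one of the two wedges between $w$ and $e_1$ remains a region of disagreement. Hence $p\ge c\bar r$. As $\mathbb P(|g^*(X)|\le p/2)\le p/2$,
$$R(g)-R^*\ge\tfrac p2\tanh(Bp/4)\ge c\bar r\min(B\bar r,1).$$
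By (14), if $K$ is large and $r\ge K\rho/2$, then
$$D(g)\ge N(g^*)-N(g)\ge cKn\bar r/A. \tag{15}$$

Now write a nonconstant $f$ as $g/\eta$, with $g$ of unit slope, and put $r=\max(\eta,\|g-g^*\|)$. Suppose that $r\ge K\rho/2$. On one of the half-lines $t\ge1$ and $t\le-1$, we have $\|g-\eta t-g^*\|\ge r$. Thus $P(f)\ge cKn\bar r/A$, while $Q(f)\le Cn\bar r/A$. For large $K$, (13) gives $G_\alpha(f)<N^*$. Constant functions are excluded in the same way, because a nonzero constant classifies the samples as a distant hyperplane does.

In the remaining case $w_1\ge1/2$, and dividing $g$ and $\eta$ by $w_1$ gives $\theta\in\Theta_K$. The statement about 0-1 minimizers follows likewise from (15). ∎

### C. Proof of Proposition 4

*Moments.* The variable $dA\,F(\theta)$ is a sum of $n$ copies of $V_\theta=\sigma(Yf_\theta(X))^q-\mathbb 1\{Yg^*(X)>0\}$. Put $z=g^*(X)/\rho$ and $U=b+v\cdot X'$. Then $n$ times the density of $z$ is $dA^2e^{-\rho^2z^2/2}$, and $\mathbb E[Y\mid X]=\tanh(z/(2A))$. Decompose
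$$V_\theta=Y\Big[\sigma\Big(\frac{z+U}h\Big)-\mathbb 1\{z>0\}\Big]+(\sigma^q-\sigma)\Big(\frac{Y(z+U)}h\Big).$$
The logistic distribution has variance $\pi^2/3$, so
$$\int\frac z2\Big[\sigma\Big(\frac{z+U}h\Big)-\mathbb 1\{z>0\}\Big]dz=-\frac{U^2}4-\frac{\pi^2h^2}{12}.$$
Also, $\alpha(\sigma^q-\sigma)\to\sigma\log(1/\sigma)$, whose integral is $\pi^2/6$. After averaging over $U$, the integrands have exponential tails, uniformly on $\Theta_K$. This gives the stated limit of $\mathbb EF$.

The same computation gives $\mathbb EV_\theta^2\le C\rho$. It also shows that $\operatorname{Var}(F(\theta)-F(\tilde\theta))$ differs from (5) by $o(1/d)$, uniformly.

*Equicontinuity.* The right side of (5) is at most $C\|\theta-\tilde\theta\|/d$. By Dudley's bound, the expected modulus of continuity of $\Gamma$ at distance $\delta\le1$ is at most $C\sqrt{\delta\log(2K/\delta)}$. This proves the claims about $\gamma_d$.

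For fixed $M\ge1\ge\delta$, apply Lemma 1 on a $\delta\rho$-net of $\mathcal B(M\rho)$, with $t=Cd\log(2M/\delta)$. W.h.p., all $g,g'\in\mathcal B(M\rho)$ at distance at most $\delta\rho$ satisfy
$$|Z_y(g)-Z_y(g')|\le CdA\sqrt{\delta\log(2M/\delta)}. \tag{16}$$
If $T$ has distribution function $\sigma^q$, then $G_\alpha(f_\theta)=\sum_y\mathbb E_TN_y(g_\theta-y\rho hT)$. By (14), the event $|T|>T_0\ge1$ contributes at most $C\,\mathbb E[|T|;|T|>T_0]$ to $F-\mathbb EF$. On its complement we use (16). Hence for every $\epsilon>0$ there is $\delta>0$ such that, w.h.p., $F-\mathbb EF$ varies by at most $\epsilon$ over distances at most $\delta$ in $\Theta_K$.

It therefore suffices to fix $(h,b,r)$ and a $\delta$-net $\mathcal N$ of the corresponding sphere, with $\log|\mathcal N|=O(d)$, and to prove that
$$\max_{\mathcal N}(F-\mathbb EF)-\mathbb E\max_{\mathcal N}\Gamma\to0\quad\text{in probability}. \tag{17}$$

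*Gaussian replacement.* We follow Lindeberg's method as in [18]. For $0<\beta\le1$, the function $\beta^{-1}\log\sum_{\theta\in\mathcal N}e^{\beta x_\theta}$ is within $\beta^{-1}\log|\mathcal N|$ of $\max x_\theta$. Let $\langle\cdot\rangle$ average over $\theta$ with weights proportional to $e^{\beta x_\theta}$. Along the segment from $x$ to $x+y$, the third derivative of this function is $\beta^2$ times a third cumulant. By Jensen's inequality, its absolute value is at most
$$8\beta^2\langle|y_\theta|^3e^{|y_\theta|}\rangle\langle e^{|y_\theta|}\rangle.$$
Let $y$ be independent of $x$ and equal either to $(V_\theta-\mathbb EV_\theta)_\theta$ or to a centered Gaussian vector with the same covariance. In both cases this bound has expectation at most $C\beta^2\rho$.

Replace the $n$ summands one at a time, with $\beta=A^{-2/3}$. The expected maximum of the sum changes by $O(d/\beta+n\rho\beta^2)=o(dA)$.

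If the increment variances of two centered Gaussian vectors differ by at most $\nu$, their expected maxima differ by at most $\sqrt{\nu\log|\mathcal N|}$ [18]. With $\nu=o(1/d)$, this shows that the left side of (17) has mean $o(1)$. Finally, the variance of the maximum $S$ of the centered sums is at most $Cn\rho+C\,\mathbb ES=O(dA^2)$ [16, Ch. 11]. This is $o(d^2A^2)$, which proves (17). ∎

### D. Proof of Proposition 5

Let $\chi$ be the characteristic function of the logistic distribution. By Plancherel's theorem, $\Gamma$ restricted to $\|v\|=r$ has the increments of a spherical field with covariance $\xi_h(v\cdot\tilde v/r^2)/d$, where
$$\xi_h(t)=\frac1{2\pi}\int\frac{|\chi(hs)|^2}{s^2}e^{-r^2s^2}\big(e^{r^2s^2t}-1\big)\,ds.$$
The Taylor coefficients of $\xi_h$ are nonnegative and at most those of $\xi_0$. Since $\int(\sigma')^2=1/6$ and $\int(\sigma'')^2=1/30$,
$$\xi_h'(1)=\frac{r^2}{6h},\qquad\xi_h''(1)=\frac{r^4}{30h^3},\qquad\xi_0(t)=\frac r{\sqrt\pi}\big(1-\sqrt{1-t}\big).$$

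Apply Proposition 1 to the Taylor truncations of $\xi_h$. The omitted field has increment variances at most $\min(C\|v-\tilde v\|,\epsilon)/d$, where $\epsilon\to0$ as the degree grows. By Dudley's bound its expected maximum tends to zero, uniformly in $d$. Hence
$$\gamma(h,r)\le\mathcal P_{\xi_h}(\phi) \tag{18}$$
for every admissible $\phi$. We may allow $\phi(1)=0$, by adding a vanishing constant to $\phi$ for each truncation.

Conversely, suppose that $\xi'(t)\ge\lambda t$ on $[0,t_0]$. As $\phi$ is nonincreasing, $\xi'(0)\phi(0)+\int_0^{t_0}\xi''\phi\ge\lambda\int_0^{t_0}\phi$. Apply this and the AM–GM inequality to the truncations, with $\lambda$ slightly decreased, and pass to the limit. If $\xi_h'(t_0)<\infty$ and $\xi_h'(t)\ge\lambda t$ on $[0,t_0]$, we obtain
$$\gamma(h,r)\ge t_0\sqrt\lambda+\int_{t_0}^1\sqrt{\xi_h''}. \tag{19}$$

1) The best constant $\phi$ in (18) gives $\gamma\le\sqrt{\xi_h'(1)}$. If $r^2\le5h^2$, then $\xi_h''(1)\le\xi_h'(1)$, and convexity gives $\xi_h'(t)\ge t\xi_h'(1)$. Use (19) with $t_0=1$.

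2) The tangent to $\xi_0'$ at $t_0=2/3$ passes through the origin. Use (19) with $\lambda=\xi_0''(2/3)$, and (18) with the concave function $\phi_0(t)=\xi_0''(\max(t,2/3))^{-1/2}$. Both bounds equal $(27/\pi)^{1/4}\sqrt r$.

3) We have $\xi_h''\le\min(\xi_0'',\xi_h''(1))$. The two terms agree at $1-t=y_1$, where $y_1=(15/(2\sqrt\pi))^{2/3}h^2/r^2<1/3$. Using $\phi_0$ in (18),
$$\gamma(0,r)-\gamma(h,r)\ge\frac{\sqrt r}{4\pi^{1/4}}\int_0^{y_1}y^{-3/4}\Big(1-\frac{y^{3/2}}{y_1^{3/2}}\Big)dy=\frac67\Big(\frac{15}{2\pi^2}\Big)^{1/6}\sqrt h.$$
The last constant exceeds $0.81$. ∎

### E. Proof of Proposition 6

Let $r_0=2K\rho$, so that $g_\theta\in\mathcal B(r_0)$. Put $\Lambda=A^{1/100}$, $\eta_j=2^{-j}\rho$ and $k_j=n\eta_j$. Let $J$ be the last index with $k_J\ge d\Lambda$.

#### 1) Bandwidths with $\rho h\ge\eta_J$

**Lemma 2.** *W.h.p., for all $1\le j\le J$ and $g\in\mathcal B(r_0)$,*
$$\frac1{\eta_j}\int_{-\eta_j}^{\eta_j}D(g-s)\,ds\ge cj^{-5/2}\sqrt{k_jd},\qquad W(g,\eta_j)\le Ck_j,$$
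*and at least $d$ samples satisfy $|g(X_i)|\le2\eta_j$.*

*Proof.* Drop the index $j$ and put $L=L_0j$, where $L_0$ is a large integer on which the constants below do not depend. Since $j\le C\log A$, we may assume that $L^9\le k/d\le CA^2$.

First fix $g$. Split $[-\eta,\eta]$ into $L$ intervals with centers $s_l$ and half-length $\ell=\eta/L$. Put $\kappa=n\ell$ and $z_l=(g-s_l)/\ell$. Let $\Psi$ be the distribution function with density $(1-|z|)_+$. For affine $u$, define
$$S_l(u)=\sum_i\Psi\big(Y_i(z_l+u)(X_i)\big).$$
This is an average of values of $N$, so $S_l(u)\le N^*$. Therefore
$$S_l(u)-S_l(0)\le N^*-S_l(0)\le\frac L\eta\int_{-\eta}^\eta D(g-s)\,ds. \tag{20}$$

The linear part of $S_l$ is $\mathcal L_l(u)=\sum_iY_i\Psi'(z_l(X_i))u(X_i)$. Except with probability $e^{-Ld}$, each $l$ has at least $c\kappa$ samples with $|z_l|\le1/2$. Condition on the labels and on the projections of the features onto a plane containing $e_1$ and the slope of $g$. Different $l$ involve disjoint sets of samples. Hence the remaining $d-2$ components of the $\mathcal L_l$ are independent centered Gaussians of variance at least $c\kappa$. It follows that $\max_l\|\mathcal L_l\|\ge c\sqrt{\kappa d}$, except with probability $e^{-Ld}$.

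For fixed $u$ with $\|u\|=1/L$, the remainder $S_l(u)-S_l(0)-\mathcal L_l(u)$ has the form $\sum_iY_i\psi(X_i)$, with $|\psi|\le u^2\mathbb 1\{|z_l|\le1+|u|\}$. By (8) and (9), $\mathbb E|\psi|^p\le\ell\,p!(C/L^2)^p$. By (10), the remainder has mean at most $CnBr_0\ell/L^2\le C\sqrt{\kappa d}/L^2$ in absolute value. Bernstein's inequality bounds it by $C\sqrt{\kappa d}\,L^{-3/2}$, except with probability $2e^{-Ld}$.

Take a union bound over $l$ and over a $1/2$-net of directions. Some pair $(l,u)$ then has $S_l(u)-S_l(0)\ge c\sqrt{\kappa d}/L$. By (20), except with probability $Ce^{-Ld/2}$,
$$\frac1\eta\int_{-\eta}^\eta D(g-s)\,ds\ge cL^{-5/2}\sqrt{kd}. \tag{21}$$

To make this uniform in $g$, put $\delta=\eta L^{-8}$ and take $\delta$-nets of $\mathcal B(r_0)$ and $\mathcal B(2r_0)$. They have at most $e^{Cd(j+\log L)}\le e^{Ld/4}$ points. Apply (21) on the first net. Apply Lemma 1 on both nets, with $t=Ld$ and radii $2\delta$ and $\eta$. Using (10) for the means, all $g,g'\in\mathcal B(2r_0)$ at distance at most $\delta$ satisfy
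$$|N(g)-N(g')|\le C\big(\sqrt{n\delta Ld}+Ld+nBr_0\delta\big)\le CL^{-7/2}\sqrt{kd}.$$
Thus (21) extends to all of $\mathcal B(r_0)$, and (11) bounds $W$.

Each point $g_0$ of the first net has at least $ck$ samples with $|g_0|\le\eta$. If $\|g-g_0\|\le\delta$, then by (11) at most $CkL^{-16}$ of them have $|g-g_0|>\eta$. This proves the last assertion. The failure probabilities $Ce^{-L_0jd/4}$ sum to $o(1)$. ∎

If $\eta_j\le\rho h\le2\eta_j$ with $1\le j\le J$, Lemma 2 gives
$$P(f_\theta)\ge cj^{-5/2}\sqrt{k_jd},\qquad Q(f_\theta)\le Ck_j/A\le C2^{-j/2}\sqrt{k_jd}.$$
By (13), $G_\alpha(f_\theta)<N^*$ once $j$ exceeds a constant. This determines $h_-$.

It remains to treat $f=f_\theta$ with $H:=\eta_J/(\rho h)>1$. By Lemma 2, $\sum_i(1+f_i^2/H^2)^{-1}\le Cd\Lambda$, and at least $d$ samples have $|f_i|\le2H$. The first fact implies
$$\sum_{|f_i|\ge M}(1+|f_i|)e^{-q|f_i|}\le Cd\Lambda(1+M)e^{-qM},\qquad0\le M\le6H. \tag{22}$$
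Also, a wrong sample contributes at most $\min(3/4,e^{-q|f_i|})$ to $G_\alpha(f)-N(f)$, and a correct sample contributes at most $-e^{-|f_i|}/4$.

#### 2) Smaller bandwidths when $d<\Lambda^{14}$

We adapt the loser gap argument of [19]. The claim is that, w.h.p., no 0-1 minimizer has a wrong sample within distance $\delta=\Lambda^{-5}/n$ of its hyperplane.

Let $\mathcal K_{i,y}$ be the set of $x$ such that $y\tilde f(x)\le0$ for every 0-1 minimizer $\tilde f$ of the data without sample $i$. This set is convex and independent of $X_i$. Suppose that sample $i$ is wrong for a minimizer on the full data. Deleting it leaves $N^*$ unchanged, so it is wrong for every minimizer on the reduced data. Thus $X_i\in\mathcal K_{i,Y_i}$, and this set lies on one side of the original hyperplane.

By Ball's bound on Gaussian surface area [20], the points of a convex set within distance $\delta$ of its complement have Gaussian measure at most $4d^{1/4}\delta$. A union bound over $i$ and $y$ gives failure probability at most $8\Lambda^{-3/2}$, proving the claim.

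Consequently, if $D(f-t)=0$, every sample that is wrong for $f-t$ has $|f_i-t|>H\Lambda^{-20}/2$. Let $m=\min_i|f_i|\le2H$.

Suppose that $m\le\Lambda^{50}$. The nearest sample forces $D(f-t)\ge1$ on an adjacent interval of length $\Lambda^{-20}/2$. Hence $P(f)\ge c\Lambda^{-20}e^{-m}$, whereas (22) gives $Q(f)\le C\Lambda^{-35}e^{-m}$. We conclude by (13).

Suppose that $m>\Lambda^{50}$. Then (22) gives $G_\alpha(f)-N(f)<1$, which suffices unless $D(f)=0$. In that case $D(f-t)=0$ for all $|t|<m$, so every wrong sample has $|f_i|\ge m(1+\Lambda^{-20}/4)$. The nearest sample is then correct, and (22) gives
$$G_\alpha(f)-N^*\le e^{-m}\big(C\Lambda^{15}m\,e^{-m\Lambda^{-20}/8}-1/4\big)<0.$$

#### 3) Smaller bandwidths when $d\ge\Lambda^{14}$

Put $s=\lfloor d/\Lambda^3\rfloor$. The next lemma shows that wrong samples near a hyperplane can be corrected without losing any correct sample.

**Lemma 3.** *W.h.p., the following holds for all $g\in\mathcal B(2r_0)$ and $0<\ell_1\le\ell_2\le r_0$. Suppose that at most $s$ samples have $|g(X_i)|<\ell_1$. If $I$ is a set of wrong samples with $|g(X_i)|\le\ell_2$ and $|I|\le9s(\ell_1/\ell_2)^2$, then $D(g)\ge|I|$.*

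*Proof.* We first prove a weighted Kashin-type inequality by Gordon's method [21]. Let $\mathbf X$ have columns $X_i'$. Put $p_i=\Lambda+|g^*(X_i)|/(\Lambda r_0)$ and $\|\mu\|_*=\sum p_i|\mu_i|$. For an independent standard Gaussian vector $\zeta$,
$$\mathbb E_\zeta\max_{\|\mu\|_2=1}(\zeta\cdot\mu-\|\mu\|_*)\le\Big(\sum_ie^{-p_i^2/2}\Big)^{1/2}.$$
The sum has expectation at most $n\Lambda r_0e^{-\Lambda^2/2}=o(d)$.

Condition on the $p_i$. On the unit sphere, apply Gordon's min–max comparison to $\|\mathbf X\mu\|+\|\mu\|_*$, and the Sudakov–Fernique inequality to $\|\mathbf X\mu\|-\|\mu\|_*$. By Gaussian concentration, w.h.p. all $\mu$ satisfy
$$\tfrac12\sqrt d\,\|\mu\|_2-\|\mu\|_*\le\|\mathbf X\mu\|\le\tfrac32\sqrt d\,\|\mu\|_2+\|\mu\|_*. \tag{23}$$

Suppose that no affine function is correct on both $I$ and the correct samples of $g$. Gordan's alternative gives a probability vector $\mu$ on their union with $\sum\mu_iY_i(1,X_i)=0$. Hence
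$$\sum_i\mu_i|g(X_i)|=2\sum_{i\in I}\mu_i|g(X_i)|\le2\ell_2\,\mu(I)\le2r_0. \tag{24}$$

The lower bound in (23), applied to $(\mu_iY_i)$, gives $\sqrt d\,\|\mu\|_2\le2\|\mu\|_*$. The upper bound, applied with arbitrary signs, then gives $\sum\mu_i|e\cdot X_i'|\le4\|\mu\|_*$ for all unit vectors $e$. For a suitable $e$, we have $|x_1|\le2|g(x)|+4r_0(1+|e\cdot x'|)$ for all $x$. With (24), this yields $\|\mu\|_*\le\Lambda+(8+16\|\mu\|_*)/\Lambda$. Therefore
$$\|\mu\|_2\le4\Lambda/\sqrt d\le4/\sqrt{\Lambda s}.$$
In particular, the samples with $|g|<\ell_1$ carry mass at most $1/2$. Now (24) gives $\ell_1/2\le2\ell_2\sqrt{|I|}\,\|\mu\|_2\le24\ell_1/\sqrt\Lambda$, a contradiction. ∎

Let $m$ be the $s$-th smallest value of $|f_i|$, so that $m\le2H$, and put $m_0=6\log\Lambda$. Since $m_0\eta_J=o(r_0)$, the applications of Lemma 3 below are within its range.

Suppose that $m\ge m_0$. Let $\nu$ be the number of wrong samples with $|f_i|\le3m$. Lemma 3, with $\ell_2=3\ell_1=3m\rho h$, gives $D(f)\ge\min(s,\nu)$. If $\nu\ge s/2$, then (22) gives
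$$G_\alpha(f)-N(f)\le\tfrac34\min(s,\nu)+Cd\Lambda me^{-3m/4}<\min(s,\nu).$$
If $\nu<s/2$, at least $s/2$ correct samples have $|f_i|\le m$, so
$$G_\alpha(f)-N(f)\le\nu+Cd\Lambda me^{-9m/4}-se^{-m}/8<\nu.$$
In both cases $G_\alpha(f)<N^*$.

Finally, suppose that $m<m_0$. At least $s/2$ samples with $|f_i|\le m_0$ share a label $y$. When $yt\in[m_0,m_0+1]$, these samples are wrong for $f-t$ and satisfy $|f_i-t|\le3m_0$.

Averaged over such $t$, the number of samples with $|f_i-t|<\Lambda^{-5}$ is at most $Cm_0^2d\Lambda^{-4}\le s/2$. This number is therefore at most $s$ on half of the interval. For those $t$, Lemma 3, with $\ell_1=\Lambda^{-5}\rho h$ and $\ell_2=3m_0\rho h$, gives
$$D(f-t)\ge\lfloor s\Lambda^{-10}/m_0^2\rfloor\ge d\Lambda^{-14}.$$
Hence $P(f)\ge cd\Lambda^{-20}$, while $Q(f)\le Cd\Lambda^{-99}$ by (22). Inequality (13) completes the proof. ∎
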